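\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bbA}{\mathbb{A}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Exact Curvature Bounds for Greedy Solutions and a Square-Root Law for Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate dynamic programming (ADP) scheme can be viewed as a greedy scheme for a surrogate function on strings of policies. Liu, Chong, Pezeshki, and Zhang used this view to guarantee a fraction $(1-e^{-\eta(1-\sigma)})/\eta$ of the optimal value, where $\eta$ and $\sigma$ are the total and forward curvatures of the surrogate. We improve their bound for every $0<\sigma<1$, with the same hypotheses and the same curvatures. For string optimization we determine the exact worst-case ratio of the greedy scheme, for every horizon $K$, as the value of a linear program in $2K$ variables. This ratio decays like $\sqrt{1-\sigma}$ rather than $1-\sigma$, and no algorithm beats it by a constant without exponentially many function evaluations. For ADP schemes, state feedback gives a further gain. For every fixed $\eta\ge0$ and long horizons, the worst-case ratio is asymptotic to $\sqrt{(1-\sigma)/2}$ as $\sigma\to1$.
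\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ost} stochastic control problems of practical size cannot be solved by dynamic programming. An approximate dynamic programming (ADP) scheme substitutes a tractable estimate for the value-to-go, and one would like to know what fraction of the optimal reward it secures. Liu, Chong, Pezeshki, and Zhang \cite{LCPZ}, building on \cite{ZCPM,LCPM}, answered this question through string optimization. They proved that if a prefix-monotone string function has total curvature $\eta$ and forward curvature $\sigma$, then over a horizon $K$ the greedy solution attains at least the fraction
\begin{equation}\label{eq:old}
B_K=\frac1\eta\left(1-\Big(1-\frac{\eta\gamma}{K}\Big)^K\right),\qquad \gamma=1-\sigma,
\end{equation}
of the optimum, with $B_K=\gamma$ when $\eta=0$. They also showed that every ADP scheme is greedy for a surrogate function and so inherits this bound. As $K\to\infty$, $B_K$ tends to $(1-e^{-\eta\gamma})/\eta$.

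The bound \eqref{eq:old} is described in \cite{LCPZ} as tight. A bound of the same form is indeed tight for non-submodular set functions, as shown by Bian \emph{et al.} \cite{Bian}. Later work on strings has concentrated on bounds that can be computed for a given instance. Li, Van Over, Chong, and Pezeshki \cite{Li24,VanOver} extended and superseded the greedy-curvature bounds of Conforti and Cornu\'ejols \cite{CC}, assuming diminishing returns or subadditivity along an optimal string. These assumptions need not hold when $\sigma>0$. To our knowledge, \eqref{eq:old} has remained the best guarantee in terms of $\eta$ and $\sigma$.

We show that \eqref{eq:old} is not attained for any $0<\sigma<1$, and that it has the wrong order of magnitude as $\sigma\to1$. Our contributions are as follows. (1) We determine the exact worst-case greedy ratio $\beta_K(\eta,\sigma)$. (2) We give a closed-form lower bound on $\beta_K$ that exceeds $B_K$ by a margin that does not vanish as $K\to\infty$. It is of order $\sqrt\gamma$, while $B_K$ is of order $\gamma$. We also find the sharp constant in front of $\sqrt\gamma$. (3) We prove that beating $\beta_K$ by a constant takes exponentially many function evaluations. (4) For ADP schemes, we determine the worst-case ratio up to absolute constant factors for all $\eta\ge 0$, and we show that it is asymptotic to $\sqrt{\gamma/2}$. This constant is strictly larger than the one for general string functions.

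The main idea is to use strings with three pieces. Total curvature is a maximum over all strings, but the proof of \eqref{eq:old} applies it only to the optimal one. We also apply it to strings that start greedily, follow the optimum for a while, and end with the last greedy actions. If the early greedy gains are small, forward curvature forces a good continuation to collect its value gradually, so much of that value is present before the last piece starts. Monotonicity preserves this value, and total curvature then forces the last greedy gains to be large. Balancing early against late gains produces the square root.

Section~\ref{sc:adp} describes the control problem, Section~\ref{sc:greedy} treats greedy solutions, and Section~\ref{sc:badp} treats ADP schemes. The proofs are in the appendices.

\section{Stochastic Optimal Control and ADP}\label{sc:adp}

\subsection{Stochastic Optimal Control}

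We use the model of \cite{LCPZ}. The state set $\mathcal X$ and the control set $\mathcal A$ are finite, the initial state $x_1$ is given, and the horizon is $K\ge2$. The state evolves as $x_{k+1}=h(x_k,u_k,\xi_k)$, where $u_k$ is the control and the $\xi_k$ are i.i.d. The reward at time $k$ is $r(x_k,u_k)\ge0$. The state may contain the time index. A \emph{policy} is a map $\pi:\mathcal X\to\mathcal A$. The problem is to choose a string of policies $(\pi_1,\dots,\pi_K)$ that maximizes
\begin{equation}\label{eq:J}
\Ex\sum_{k=1}^K r(x_k,\pi_k(x_k)).
\end{equation}

\subsection{Approximate Dynamic Programming}

An ADP scheme is specified by estimates $W_{k+1}(x,u)$ of the expected value-to-go, with $W_{K+1}\equiv0$. It uses the policies
\begin{equation}\label{eq:adp}
\hat\pi_k(x)\in\argmax_{u\in\mathcal A}\{r(x,u)+W_{k+1}(x,u)\},\qquad 1\le k\le K.
\end{equation}
The \emph{myopic} scheme is the case $W\equiv0$.

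\section{Bounding Greedy Solutions}\label{sc:greedy}

\noindent\emph{String optimization:} Let $\bbA$ be a finite set of actions, and let $f$ be a real function on strings of length at most $K$, with $f(\emptyset)=0$. We write $(S,M)$ for concatenation and $S\preceq M$ if $S$ is a prefix of $M$. The entries of $M$ in positions $i,\dots,j$ form the string $M_{i:j}$, which is empty if $j<i$. The \emph{gain} of an action $u$ after $S$ is $\Delta(u\mid S)=f((S,u))-f(S)$. We assume that $f$ is \emph{prefix-monotone}, meaning that all gains are nonnegative, and that $f\not\equiv0$.

\smallskip\noindent\emph{Optimal and greedy strategies:} Let $O_K$ be a string of length $K$ that maximizes $f$. A string $G_K$ of length $K$ is \emph{greedy} if each of its entries has maximum gain after the preceding ones, with ties broken arbitrarily. The prefixes of length $i$ are denoted by $O_i$ and $G_i$. Put
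\[
g_i=f(G_i),\qquad \rho_i=g_{i+1}-g_i,\qquad t_i=\frac iK,\qquad s_i=1-t_i,\qquad T_i(y)=g_i+s_i(y-\eta g_i).
\]
Each $T_i$ is nondecreasing, $T_0(y)=y$, and $T_K(y)=g_K$.

\smallskip\noindent\emph{Curvatures:} Let $\eta\in\mathbb R$, $0\le\sigma<1$, and $\gamma=1-\sigma$. We call $(f,G_K)$ an \emph{$(\eta,\sigma)$-instance} if
\begin{align}
f((G_i,M_{i+1:K}))&\ge T_i(f(M)) &&\text{whenever } |M|=K,\ 1\le i<K,\tag{T}\\
\Delta(u\mid G_i)&\ge\gamma\,\Delta(u\mid S) &&\text{whenever } u\in\bbA,\ i\ge0,\ G_i\preceq S,\ |S|<K.\tag{F}
\end{align}
The \emph{total curvature} and the \emph{forward curvature} of \cite[Eqs.~(7), (8)]{LCPZ} are the least $\eta$ and $\sigma$ for which (T) and (F) hold. We have only cleared the denominators. Condition (T) holds trivially for $i=0$ and $i=K$. We exclude $\sigma=1$, where \eqref{eq:old} is zero.

\smallskip\noindent\emph{The exact ratio:} To an instance we attach the triple $(g,c,v)$, where $g=(g_0,\dots,g_K)$, $v=f(O_K)$, and
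\begin{equation}\label{eq:c}
c_a=\max\{\Delta(u\mid S): u\in\bbA,\ G_a\preceq S,\ |S|<K\},\qquad 0\le a<K.
\end{equation}
Now let $(g,c,v)$ be any numerical triple of this shape with $g_0=0$ and $v>0$. Define $\rho_i$ and $T_i$ from $g$ as above, and put
\[
\ell_a(b)=T_a(v)-(K-b)c_a .
\]
We call the triple \emph{admissible} if
\begin{align}
&c_0\ge\dots\ge c_{K-1}\ge0,\quad g_K\le v,\quad \gamma c_a\le\rho_a\le c_a &&(0\le a<K),\tag{P1}\\
&\ell_a(a+1)\le g_{a+1} &&(0\le a<K),\tag{P2}\\
&T_b(g_K)\le g_K &&(0\le b\le K),\tag{P3}\\
&T_b(\ell_a(b))\le g_K &&(0\le a<b\le K).\tag{P4}
\end{align}
These constraints are linear and homogeneous in $(g,c,v)$. Thus
\begin{equation}\label{eq:LP}
\beta_K=\beta_K(\eta,\sigma)=\min\{g_K:(g,c,1)\text{ is admissible}\}
\end{equation}
is a linear program with $2K$ variables and $O(K^2)$ constraints. It is feasible for every $\eta\ge0$, since one can take $g_i=t_i$ and $c_i=1/K$.

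\begin{thm}\label{th:exact}
The triple of every $(\eta,\sigma)$-instance is admissible. Conversely, for every admissible $(g,c,v)$ there is an $(\eta,\sigma)$-instance with two actions such that $f(G_i)=g_i$ for all $i$ and $f(O_K)=v$. Consequently, every $(\eta,\sigma)$-instance satisfies
\[
\frac{f(G_K)}{f(O_K)}\ge\beta_K(\eta,\sigma),
\]
and equality is attained whenever such instances exist.
\end{thm}
\emph{Proof.} See Appendix~\ref{ap:exact}.

\begin{remark}\label{rm:range}
By (P1) and (P2) with $a=0$, we have $g_1\ge\gamma v/(K-\sigma)$. So (T) follows from monotonicity as soon as $\eta\ge(K-\sigma)/\gamma$. The total curvature therefore never exceeds $(K-\sigma)/\gamma$.
\end{remark}

\smallskip\noindent\emph{Explicit bounds:} The next theorem compares $\beta_K$ with \eqref{eq:old}.

\begin{thm}\label{th:closed}
Let $0\le\eta\le(K-\sigma)/\gamma$ and $p=(1-\eta\gamma/K)^K$. Then
\begin{equation}\label{eq:new}
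\beta_K\ \ge\ B_K+\frac{\sigma^2p^3\sqrt\gamma}{2+(6+4\eta)\sqrt\gamma}.
\end{equation}
If $\eta<0$, $\sigma>0$, and \eqref{eq:LP} is feasible, then $\beta_K>B_K$.
\end{thm}
\emph{Proof.} See Appendix~\ref{ap:closed}.

For $\sigma>0$ the last term of \eqref{eq:new} is positive, and it has a positive limit as $K\to\infty$ because $p\to e^{-\eta\gamma}$. For example, if $\eta=1$ and $\sigma=0.99$, then $B_K\le0.01$ while \eqref{eq:new} exceeds $0.041$, for every $K$. We claim no improvement of the worst-case ratio at $\sigma=0$.

For fixed $\eta$, the quotient $\beta_K/B_K$ is unbounded as $\gamma\to0$. We can be precise in the regime
\begin{equation}\label{eq:regime}
\eta\ge0\ \text{fixed},\qquad \gamma\to0,\qquad K\sqrt\gamma\to\infty,
\end{equation}
in which $B_K\sim\gamma$.

\begin{thm}\label{th:sharp}
In the regime \eqref{eq:regime}, $\beta_K\sim C(\eta)\sqrt\gamma$, where
\[
C(\eta)=\begin{cases}(1-\eta)\sqrt{3/(8-12\eta)},&0\le\eta\le1/3,\\ 1/\sqrt3,&\eta\ge1/3.\end{cases}
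\]
\end{thm}
\emph{Proof.} See Appendix~\ref{ap:sharp}.

\smallskip\noindent\emph{Other algorithms:} The greedy scheme evaluates $f$ only $K|\bbA|$ times. Far more evaluations do not give an appreciably better guarantee.

\begin{thm}\label{th:query}
Fix $\eta\ge0$, $0\le\sigma<1$, and $\delta>0$. There is $\theta>0$ such that the following holds for all large $K$. For every randomized algorithm that evaluates $f$ at most $2^{\theta K}$ times, there is an $(\eta,\sigma)$-instance with $\bbA=\{0,1,2\}$ and $G_K=(0,\dots,0)$ on which the expected value of the output string is at most $(\beta_K+\delta)f(O_K)$.
\end{thm}
\emph{Proof.} See Appendix~\ref{ap:query}.

\smallskip\noindent\emph{Connection to submodularity:} The use of linear programs to analyze greedy algorithms goes back to \cite{NWF,CC}. It also underlies \cite{Bian}, and such programs are called factor-revealing in \cite{Jain}. Hiding a random optimum from a value oracle is a technique in the tradition of Nemhauser and Wolsey \cite{NW}. The new ingredients here are the constraints (P4) and the construction showing that (P1)--(P4) are complete. The outcome differs from the set case. There the tight greedy ratio is $(1-e^{-\alpha\gamma})/\alpha$ for curvature $\alpha$ and submodularity ratio $\gamma$ \cite{Bian}, which is linear in $\gamma$ near zero.

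\begin{remark}
Theorem~\ref{th:exact} also gives the best certificate obtainable from $\eta$, $\sigma$, and the observed values $g_1,\dots,g_K$. The largest $c$ allowed by (P1) is $c_a=\gamma^{-1}\min_{i\le a}\rho_i$, and increasing $c$ only relaxes (P2) and (P4). For this $c$, those constraints are $O(K^2)$ explicit upper bounds on $v=f(O_K)$, and the least of them is attained by some instance. When $\sigma=0$ they include $v\le Kg_1$, which is the bound of \cite[Thm.~2]{VanOver} when every action is always feasible.
\end{remark}

\section{Bounding ADP Schemes}\label{sc:badp}

\subsection{ADP Schemes as Greedy Schemes}

We recall the reduction of \cite[Sec.~IV]{LCPZ}. Let $\bbA$ be the set of policies, and define the surrogate
\begin{equation}\label{eq:surr}
f((\pi_1,\dots,\pi_k))=\Ex\,\tilde g_k,\qquad
\tilde g_k=\sum_{i=1}^k r(x_i,\pi_i(x_i))+W_{k+1}(x_k,\pi_k(x_k)).
\end{equation}
For $k=K$ this is the objective \eqref{eq:J}. The law of $(x_1,\dots,x_k)$ does not depend on $\pi_k$, so \eqref{eq:adp} shows that $G_K=(\hat\pi_1,\dots,\hat\pi_K)$ is greedy for $f$. As in \cite{LCPZ}, we assume that $\tilde g_k\ge0$ on every path and that $f$ is prefix-monotone.

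Let $\alpha_K=\alpha_K(\eta,\sigma)$ be the infimum of the ratio of the ADP value to the optimal value, over all control problems and ADP schemes for which $(f,G_K)$ is an $(\eta,\sigma)$-instance. Theorem~3 of \cite{LCPZ} gives $\alpha_K\ge B_K$. Theorem~\ref{th:exact} gives $\alpha_K\ge\beta_K$, so \eqref{eq:new} applies to all these schemes.

\subsection{The Gain from State Feedback}

A policy can imitate the ADP scheme in some states and the optimal scheme in others. Applying (T) to such policies gives an additional constraint.

\begin{prop}\label{pr:couple}
If the surrogate \eqref{eq:surr} and its ADP scheme form an $(\eta,\sigma)$-instance, then its triple satisfies
\[
\ell_a(b)\le 2g_K+s_af(O_b),\qquad 0\le a<b<K.
\]
\end{prop}
\emph{Proof.} See Appendix~\ref{ap:couple}.

The factor $s_a$ in this inequality raises the constant of Theorem~\ref{th:sharp}, which is at most $\sqrt{3/8}$, to $\sqrt{1/2}$.

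\begin{thm}\label{th:adp}
(a) There is an absolute constant $C_0$ such that, for all $K\ge2$, $0\le\sigma<1$, and $0\le\eta\le(K-\sigma)/\gamma$,
\[
\frac{\omega}{24}\le\beta_K\le\alpha_K\le C_0\,\omega,\qquad
\omega=\min\Big\{\frac1\eta,\ \max\Big\{\sqrt{1-\sigma},\frac1K\Big\}\Big\},
\]
where $1/0=\infty$.

(b) In the regime \eqref{eq:regime}, $\alpha_K\sim\sqrt{(1-\sigma)/2}$.

In both parts, the upper bounds are achieved by myopic schemes with two controls.
\end{thm}
\emph{Proof.} See Appendix~\ref{ap:adp}.

The exact value of $\alpha_K$ for fixed $K$ and $\sigma$ remains open. As with \eqref{eq:old}, applying these results to a particular scheme requires upper bounds on its curvatures.

\appendices

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}

First, we show that the triple of an instance is admissible. By \eqref{eq:c}, the $c_a$ are nonnegative and nonincreasing, and $\rho_a\le c_a$. Condition (F) and the greedy choice give $\gamma c_a\le\rho_a$. Since also $g_K\le v$, (P1) holds.

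By (T), $f((G_a,O_{a+1:K}))\ge T_a(v)$. Deleting the last $K-b$ entries loses at most $(K-b)c_a$, so
\begin{equation}\label{eq:hyb}
f((G_a,O_{a+1:b}))\ge\ell_a(b),\qquad a<b.
\end{equation}
With $b=a+1$, the greedy choice gives (P2). Condition (T) with $M=G_K$ gives (P3). For any string $S$ of length $b$, apply (T) with $i=b$ and $M=(S,G_{b+1:K})$. Since $f(M)\ge f(S)$,
\begin{equation}\label{eq:prefix}
T_b(f(S))\le g_K .
\end{equation}
Combining \eqref{eq:hyb} and \eqref{eq:prefix} gives (P4).

Second, we construct an instance from an admissible triple. Since $T_i$ has slope at most $1$, (P3) implies
\begin{equation}\label{eq:contract}
T_i(y)\le y\qquad\text{for all }y\ge g_K.
\end{equation}
For $0\le b\le K$, let $F_b$ be the maximum of $g_K$ and the numbers $\ell_j(b)$ with $0\le j<b$. By \eqref{eq:contract}, (P3), and (P4),
\begin{equation}\label{eq:Fb}
g_K=F_0\le F_1\le\dots\le F_K\le v,\qquad T_b(F_b)\le g_K .
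\end{equation}

Let $\bbA$ contain $0$ and at least one other action, and let $O_K$ be any string of $K$ nonzero actions. Write $0^k$ for the string of $k$ zeros, and put $f(0^k)=g_k$. Any other string $S$, of length $k$, has a \emph{type} $(a,b)$. Here $a<k$ is the number of its leading zeros, and $b\in\{a,\dots,k\}$ is the largest index with $S_{a+1:b}=O_{a+1:b}$. Put
\begin{equation}\label{eq:constr}
f(S)=\max\{g_k,\ \ell_a(b),\ T_a(F_b)-(K-k)c_a\}.
\end{equation}
Because $F_b\le v$, the last two terms are at most $\ell_a(k)$. Hence
\begin{equation}\label{eq:sandwich}
g_k\le f(S)\le\max\{g_k,\ell_a(k)\},
\end{equation}
with equality on the right if $b=k$.

\emph{The string $0^K$ is greedy.} By \eqref{eq:sandwich} and (P2), $f((0^a,u))=g_{a+1}$ for every action $u$. So every gain after $0^a$ equals $\rho_a$, and we may take $G_K=0^K$.

\emph{Monotonicity and (F).} Append an action to a string of length $k<K$ and type $(a,b)$. If the type is unchanged, the three terms in \eqref{eq:constr} increase by $\rho_k$, $0$, and $c_a$. Otherwise $b=k$ and the new type is $(a,k+1)$. Then the right side of \eqref{eq:sandwich} gives the value of both strings, and its two terms increase by $\rho_k$ and $c_a$. Since $0\le\rho_k\le c_k\le c_a$, the gain lies in $[0,c_a]$ in either case. It follows that every gain after a string with prefix $0^i$ lies in $[0,c_i]$. This proves monotonicity, and it proves (F) because $\gamma c_i\le\rho_i$.

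\emph{The optimal value.} Let $M$ have length $K$ and type $(a,b)$. Then
\begin{equation}\label{eq:full}
\max\{g_K,T_a(F_b)\}\le f(M)\le F_b .
\end{equation}
Indeed, $T_a(F_b)\le F_b$ by \eqref{eq:contract}. Also $\ell_a(b)\le F_b$, by definition if $b>a$ and by (P2) if $b=a$. Thus $f\le v$. Since $f(O_K)\ge\ell_0(K)=v$, the optimal value is $v$.

\emph{Condition (T).} Let $|M|=K$ and $M'=(0^i,M_{i+1:K})$. If $M'=M$, then (T) follows from \eqref{eq:contract}. Otherwise $M$ has a type $(a,b)$ with $a<i$. If $i<b$, then $M'$ has type $(i,b)$, and \eqref{eq:full} gives
\[
f(M')\ge T_i(F_b)\ge T_i(f(M)).
\]
If $i\ge b$, then \eqref{eq:Fb} and \eqref{eq:full} give
\[
f(M')\ge g_K\ge T_i(F_i)\ge T_i(f(M)).
\]

The last assertion of the theorem follows by scaling to $v=1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:closed}}\label{ap:closed}

Let $(g,c,1)$ be admissible. Put $R_i=1-\eta g_i$ and $q=1-\eta\gamma/K\ge0$.

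First, we recover the recursion of \cite{LCPZ} and keep track of its slack. By (P2) and (P1), $s_aR_a\le\rho_a+(K-a-1)c_a\le(K-a)c_a$. Hence
\begin{equation}\label{eq:floor}
Kc_a\ge R_a\quad(0\le a<K),\qquad K\rho_{K-1}\ge R_{K-1}.
\end{equation}
So the numbers $e_a=\rho_a-\gamma R_a/K$ are nonnegative. From $g_{a+1}=qg_a+\gamma/K+e_a$ we obtain
\begin{equation}\label{eq:slack}
g_K=B_K+\sum_{a=0}^{K-1}q^{K-1-a}e_a .
\end{equation}
If $\sigma>0$, then $e_0>0$ by Remark~\ref{rm:range}. This proves the claim for $\eta<0$.

From now on let $\eta\ge0$, and put $E=\sum_ae_a$. By \eqref{eq:slack}, $B_K+pE\le g_K\le B_K+E$. The $R_i$ are nonincreasing and $\eta B_K=1-p$, so
\begin{equation}\label{eq:apriori}
p-\eta E\le R_i\le1,\qquad g_a\le\gamma t_a+E,\qquad Kc_a\le1+Ke_a/\gamma .
\end{equation}
Put $z=\sigma p-2\eta E$ and $\kappa=1+\eta\gamma$. It suffices to prove
\begin{equation}\label{eq:goal}
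(6+4\eta+2/\sqrt\gamma)\,E\ge\sigma^2p^2 .
\end{equation}
This is immediate if $z\le0$, so assume $z>0$.

Second, we use (P4). For $a<b$ it reads
\[
g_K-g_b\ge s_b\big(T_a(1)-1+R_b-Ks_bc_a\big).
\]
The left side is at most $s_b\gamma R_b+\sum_{i\ge b}e_i$. By \eqref{eq:apriori}, we have $1-T_a(1)\le t_a+\eta g_a\le\kappa t_a+\eta E$ and $\sigma R_b\ge\sigma p-\eta E$. Therefore
\begin{equation}\label{eq:trade}
\sum_{i\ge b}e_i\ge s_b\big(z-\kappa t_a-s_b(1+Ke_a/\gamma)\big).
\end{equation}
Let $\tau=z/(2\kappa)\le1/2$ and $m=\lceil\tau K\rceil$, so that $1\le m\le\lceil K/2\rceil\le K-1$. Put
\[
H=\sum_{a<m}e_a,\qquad \lambda=E-H,\qquad D=1+\frac{H}{\gamma\tau}.
\]
Over $0\le a<m$, the mean of $\kappa t_a$ is at most $z/4$, and the mean of $Ke_a$ is at most $H/\tau$. Averaging \eqref{eq:trade} over these $a$ gives
\begin{equation}\label{eq:avg}
\lambda\ge s_b\Big(\frac{3z}{4}-s_bD\Big)=D\big(s_*^2-(s_*-s_b)^2\big)\quad\text{for } m\le b\le K,\qquad\text{where } s_*=\frac{3z}{8D}\le\frac38 .
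\end{equation}

We claim that $\lambda D\ge z^2/8$. If $Ks_*\ge2$, take $K-b=\lfloor Ks_*\rfloor$. Then $b\ge m$ and $2s_*/3\le s_b\le s_*$, so \eqref{eq:avg} gives $\lambda\ge\frac89Ds_*^2=z^2/(8D)$. If $Ks_*<2$, then \eqref{eq:floor} and \eqref{eq:apriori} give
\[
\lambda\ge e_{K-1}\ge\frac{\sigma R_{K-1}}{K}\ge\frac zK>\frac{zs_*}{2}>\frac{z^2}{8D}.
\]

Finally, $\lambda H\le E^2/4$, so the claim yields
\[
\frac{z^2}{8}\le E+\frac{\kappa E^2}{2\gamma z}.
\]
In particular $E>0$. Put $Y=z^2/E$. Since $\kappa z\le\sigma(1+\eta\gamma)e^{-\eta\gamma}\le\sigma$, we get $Y^2\le8Y+4\sigma/\gamma$. Hence
\[
Y\le4+2\sqrt{(1+3\gamma)/\gamma}\le6+2/\sqrt\gamma .
\]
Thus $(6+2/\sqrt\gamma)E\ge z^2\ge\sigma^2p^2-4\eta E$, which is \eqref{eq:goal}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}

For $\eta\le1/3$, put $\zeta=\sqrt{(2-3\eta)/12}\ge1/\sqrt{12}$. Direct calculation gives
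\begin{equation}\label{eq:zeta}
C(\eta)=\zeta+\frac1{12\zeta}=\frac{1-\eta}{4\zeta}.
\end{equation}
Fix $0<\epsilon<1/2$. All limits are taken in the regime \eqref{eq:regime} with $\epsilon$ fixed, and the $o(1)$ terms are uniform in $a$ and $b$.

First, we prove the lower bound. Let $(g,c,1)$ be admissible. Since $C(\eta)<1$, we may assume $g_K\le\sqrt\gamma$. Put
\begin{equation}\label{eq:lambda}
m=\lfloor(1-\epsilon)K\rfloor,\qquad \lambda=g_K-g_m+\epsilon\sqrt\gamma .
\end{equation}
Then $\lambda\to0$, $K\lambda\to\infty$, and $s_a\ge\epsilon$ for $a<m$. For $a<m\le b<K$ we have
\begin{equation}\label{eq:invert}
T_a(1)\ge s_a-\eta\sqrt\gamma,\qquad\text{and}\qquad T_b(y)\le g_K\ \Longrightarrow\ y\le\lambda/s_b+\eta\sqrt\gamma .
\end{equation}
So (P4) gives $Ks_bc_a\ge s_a-\lambda/s_b-2\eta\sqrt\gamma$. Take $K-b=\lceil2K\lambda/s_a\rceil$. Then $s_b=(1+o(1))2\lambda/s_a$, and eventually $b\ge m$. Hence
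\[
Kc_a\ge(1-o(1))\frac{s_a^2}{4\lambda},\qquad a<m.
\]
Since $g_m\ge\gamma\sum_{a<m}c_a$, a Riemann sum gives
\begin{equation}\label{eq:low1}
g_K+\epsilon\sqrt\gamma=\lambda+g_m\ge(1-\epsilon^3-o(1))\Big(\lambda+\frac{\gamma}{12\lambda}\Big).
\end{equation}
If $\eta\ge1/3$, the last factor is at least $\sqrt{\gamma/3}=C(\eta)\sqrt\gamma$. If $\eta<1/3$ and $\lambda\ge\zeta\sqrt\gamma$, it is again at least $C(\eta)\sqrt\gamma$, by \eqref{eq:zeta} and because $y+1/(12y)$ increases for $y\ge1/\sqrt{12}$. If $\eta<1/3$ and $\lambda<\zeta\sqrt\gamma$, we use (P3) with $b=1$ in place of \eqref{eq:low1}:
\[
g_K\ge(1-\eta)Kg_1\ge(1-\eta)\gamma Kc_0\ge(1-o(1))\frac{(1-\eta)\gamma}{4\lambda}\ge(1-o(1))C(\eta)\sqrt\gamma .
\]
Letting $\epsilon\to0$ gives $\liminf\beta_K/\sqrt\gamma\ge C(\eta)$.

Second, we prove the upper bound. By Theorem~\ref{th:exact}, $\beta_K$ is nonincreasing in $\eta$, so we may assume $\eta\le1/3$. With $y_+=\max\{y,0\}$, define
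\[
\lambda=\zeta\sqrt\gamma,\qquad c_a=\frac{(s_a+\epsilon)^2}{4K\lambda},\qquad \bar g_b=\gamma\sum_{a<b}c_a,
\]
\[
\Lambda=\Big(C(\eta)+\frac\epsilon\zeta\Big)\sqrt\gamma-\bar g_K,\qquad g_b=\bar g_b+(\Lambda-s_b)_+ .
\]
For large $K$, we have $(s_a+\epsilon)^2\le y^2+4\epsilon$ for all $y\in[s_{a+1},s_a]$. Integrating gives
\begin{equation}\label{eq:gbar}
\bar g_b\le\frac{t_b\sqrt\gamma}{4\zeta}\Big(\frac{1+s_b+s_b^2}{3}+4\epsilon\Big).
\end{equation}
By \eqref{eq:zeta} and \eqref{eq:gbar}, $\Lambda\ge\lambda$, and so $g_K=(C(\eta)+\epsilon/\zeta)\sqrt\gamma$. Eventually $1/K\le\Lambda\le g_K\le\epsilon$, $\gamma\le1/2$, and $Kc_a\ge2$ for all $a$. In particular $g_0=0$. We check that $(g,c,1)$ is admissible, using the following observation:
\begin{equation}\label{eq:ramp}
\text{if } s_b\le\Lambda,\ \text{ then } g_K-g_b\ge s_b,\ \text{ and hence } T_b(1)\le g_K .
\end{equation}

(P1) holds because $\gamma c_a\le\rho_a\le\gamma c_a+1/K\le c_a$.

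(P2) holds for $a=K-1$ by \eqref{eq:ramp}. For $a\le K-2$ it holds because $(K-a-1)c_a\ge s_a\ge T_a(1)-g_a$.

(P3) holds for $s_b\le\Lambda$ by \eqref{eq:ramp}. For $s_b>\Lambda$ it reads $(1-\eta s_b)\bar g_b\le t_bg_K$. On $[0,1]$ we have $(1+s+s^2)/3\le(1+s)/2$. The function $(1+s)(1-\eta s)/2$ is nondecreasing there because $\eta\le1/3$, so it is at most $1-\eta$. The required inequality now follows from \eqref{eq:gbar} and \eqref{eq:zeta}.

(P4) holds for $s_b\le\Lambda$ by \eqref{eq:ramp}, since \eqref{eq:contract} gives $\ell_a(b)\le1$. For $s_b>\Lambda$, we use $T_a(1)\le s_a+\epsilon$ to get
\[
T_b(\ell_a(b))-g_b\le s_b(s_a+\epsilon-Ks_bc_a)\le\frac{(s_a+\epsilon)^2}{4Kc_a}=\lambda\le\Lambda\le g_K-g_b .
\]
Thus $\limsup\beta_K/\sqrt\gamma\le C(\eta)+\epsilon/\zeta$, and we let $\epsilon\to0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:query}}\label{ap:query}

We may assume $\beta_K+\delta<1$. Choose $0<\epsilon<1/2$ with $3\epsilon/\gamma+\epsilon\le\delta/2$, and put
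\[
m=\lceil\epsilon K\rceil,\qquad n=K-m,\qquad L=\lfloor\epsilon^3K/2\rfloor,\qquad v=1-\epsilon .
\]

First, we modify an optimal solution of \eqref{eq:LP}. For all $i\ge n$, replace both $c_i$ and $\rho_i$ by $c_n$, and call the result $(g,c)$. The values $g_0,\dots,g_n$ are unchanged. By (P1), $c_n\le1/(\gamma(n+1))$. So for large $K$, the value $g_K$ increases by an amount between $0$ and $mc_n\le3\epsilon/\gamma$. Thus
\begin{equation}\label{eq:gKv}
g_K\le(\beta_K+\delta/2)\,v<v .
\end{equation}
From now on $\ell_a$ and $F_b$ refer to the triple $(g,c,v)$. By \eqref{eq:floor}, $Kc_n\ge1-\eta g_n\ge1-\eta g_a$ for $a\ge n$. Hence
\begin{equation}\label{eq:late}
T_a(1)\le g_K\quad\text{and}\quad \ell_a(b)\le g_K-(K-b)c_n=g_b\qquad(n\le a<K,\ b\ge a).
\end{equation}
The triple $(g,c,v)$ is admissible. Indeed, (P1) is clear. Constraint (P2) for $a<n$ and constraints (P3), (P4) for $b<n$ are inherited from the original solution, using \eqref{eq:contract} for (P3). The other cases of (P2) and (P3) follow from \eqref{eq:late}. Then \eqref{eq:contract} gives $\ell_a(b)\le v$, so \eqref{eq:late} also gives the other cases of (P4).

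Second, let $f$ be the function \eqref{eq:constr} for this triple and some $O_K\in\{1,2\}^K$. We claim that every string $S$ of length $k$ and type $(a,b)$ with $b\le a+L$ has $f(S)=g_k$. Since $g_K-(K-k)c_a\le g_k$, it suffices to show
\begin{equation}\label{eq:hide}
\ell_a(b)\le g_k\qquad\text{and}\qquad T_a(F_b)\le g_K .
\end{equation}
For $a\ge n$, this follows from \eqref{eq:late} and $F_b\le1$.

Let $a<n$. For $j<n$ put $y_j=T_j(1)-(K-a)c_j$. Since $s_j\ge\epsilon$, we have $\ell_j(b)\le y_j-\epsilon^2+Lc_j$. So $\ell_j(b)\le y_j$ if $Lc_j\le\epsilon^2$. If $Lc_j>\epsilon^2$, then $K-b\ge m-L\ge\epsilon K/2$ gives $(K-b)c_j\ge1$, and so $\ell_j(b)\le0$. In both cases,
\[
\ell_j(b)\le\max\{0,y_j\}\qquad(j<n).
\]
For $a\le j<n$, (P2) for the original solution gives $y_j\le g_{j+1}$. Taking $j=a$ proves the first part of \eqref{eq:hide}. Together with \eqref{eq:late}, this also shows that $\ell_j(b)\le g_K$ for $a\le j<b$. So $F_b$ is at most the maximum of $g_K$ and the $y_j$ with $j<a$. For those $j$, (P4) for the original solution gives $T_a(y_j)\le g_K$. With (P3), this proves the second part of \eqref{eq:hide}.

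Finally, draw $O_K$ uniformly from $\{1,2\}^K$. By the claim, each fixed string $S$ has $f(S)\ne g_{|S|}$ with probability at most $2^{-L}$. Fix the random choices of the algorithm and run it with the answers $g_{|S|}$, for at most $2^{\theta K}$ evaluations. Its queries and its output do not depend on $O_K$. With probability at least $1-(2^{\theta K}+1)2^{-L}$, we have $f(S)=g_{|S|}$ on all these strings. In that event the run on $f$ is the same, and the output has value at most $g_K$. For $\theta=\epsilon^3/4$ and large $K$, the exceptional probability is at most $\delta/2$. By \eqref{eq:gKv}, the expected value of the output is then at most $(\beta_K+\delta)v$. Averaging over the algorithm's choices, the same bound holds for some fixed $O_K$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:couple}}\label{ap:couple}

The proof uses two classical devices: merging the common mass of two Markov chains \cite{Lindvall}, and realizing state--control frequencies by a randomized Markov policy \cite{DS}.

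Write $O_K=(\pi_1^*,\dots,\pi_K^*)$. Let $\hat Q_k$ and $Q_k^*$ be the transition matrices of $\hat\pi_k$ and $\pi^*_k$. Let $\hat d_k$ and $d_k^*$ be the laws of $x_k$ under $G_K$ and $O_K$, written as row vectors. We define nonnegative measures $P_k,N_k,Z_k$ on $\mathcal X$. For $k\le a$, put $(P_k,N_k,Z_k)=(\hat d_k,s_ad_k^*,0)$. Put $(P'_{a+1},N'_{a+1},Z'_{a+1})=(\hat d_{a+1},s_ad^*_{a+1},0)$. For $k>a$, let $D_k$ be the pointwise minimum of $P_k'$ and $N_k'$, and put
\begin{gather*}
(P_k,N_k,Z_k)=(P_k'-D_k,\ N_k'-D_k,\ Z_k'+D_k),\\
(P'_{k+1},N'_{k+1},Z'_{k+1})=(P_k\hat Q_k,\ N_kQ_k^*,\ Z_kQ_k^*).
\end{gather*}
Then $N_k+Z_k=s_ad_k^*$ for all $k$, and $P_k$ and $N_k$ have disjoint supports for $k>a$. For a sequence $X=(X_k)$ of measures, let
\[
\hat\Phi_j(X)=\sum_{k\le j}\sum_xX_k(x)\,r(x,\hat\pi_k(x))+\sum_xX_j(x)\,W_{j+1}(x,\hat\pi_j(x)).
\]
Define $\Phi^*_j$ in the same way from the policies $\pi^*_k$, and put $\Psi_j=\hat\Phi_j(P)-\Phi_j^*(N)$.

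First, we bound $\Psi_K$ from below. For $k>a$, let $\mu_k(x)=\hat\pi_k(x)$ if $P_k(x)>0$, and $\mu_k(x)=\pi_k^*(x)$ otherwise. Consider the law of $x_k$ under $(G_a,\mu_{a+1:K})$ minus $s_a$ times its law under $(O_a,\mu_{a+1:K})$. This difference equals $P_k-N_k$ for $k\le a+1$. By induction it does so for all $k$, because for $k>a$ the policy $\mu_k$ agrees with $\hat\pi_k$ on the support of $P_k$ and with $\pi_k^*$ on the support of $N_k$. Therefore (T) gives
\begin{equation}\label{eq:PsiK}
\Psi_K=f((G_a,\mu_{a+1:K}))-s_af((O_a,\mu_{a+1:K}))\ge T_a(0).
\end{equation}

Second, we draw random policies $\nu_k$ for $k>a$, independently over $k$ and $x$ and independently of the noise. Let $\nu_k(x)=\hat\pi_k(x)$ with probability $P_k(x)/(P_k(x)+Z_k(x))$, and $\nu_k(x)=\pi_k^*(x)$ otherwise. Here and below, $0/0=0$. By induction, the law of $x_k$ under $(G_a,\nu_{a+1:K})$, averaged over $\nu$, is $P_k+Z_k$. Thus, for $j>a$,
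\[
\Ex_\nu f((G_a,\nu_{a+1:j}))=\hat\Phi_j(P)+\Phi_j^*(Z)=\Psi_j+s_af(O_j).
\]
By \eqref{eq:c}, the value for $j=K$ exceeds the value for $j=b$ by at most $(K-b)c_a$. Using \eqref{eq:PsiK} and $T_a(0)+s_av=T_a(v)$, we obtain
\[
\ell_a(b)\le\Psi_b+s_af(O_b).
\]

It remains to show that $\Psi_b\le2g_K$. Run the ADP chain, and kill it on arrival at $x$ at time $k>a$ with probability $D_k(x)/P_k'(x)$. Let $I_k$ be the indicator of survival through time $k$. Then $P_k(x)=\Pr[x_k=x,\ I_k=1]$. Write $r_k$ and $W$ for the rewards and the term $W_{b+1}$ along the unkilled path. Since $r_k\ge0$ and $\tilde g_b\ge0$, we have $I_bW\le\tilde g_b$, and so
\[
\hat\Phi_b(P)=\Ex\Big[\sum_{k\le b}I_kr_k+I_bW\Big]\le\Ex\sum_{k\le b}r_k+\Ex\,\tilde g_b\le g_K+g_b\le2g_K .
\]
Now kill the optimal chain in the same way, with probabilities $D_k(x)/N_k'(x)$. Its surviving mass is $N_k/s_a$. Since $I_k\ge I_b$ for $k\le b$,
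\[
\Phi^*_b(N)=s_a\,\Ex\Big[\sum_{k\le b}I_kr_k+I_bW\Big]\ge s_a\,\Ex[I_b\,\tilde g_b]\ge0 .
\]
Hence $\Psi_b\le2g_K$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:adp}}\label{ap:adp}

First, we prove the lower bound in (a). By \eqref{eq:floor}, every admissible $(g,c,1)$ has $Kg_K\ge1-\eta g_K$. So
\[
\beta_K\ge\frac1{K+\eta}\ge\frac12\min\Big\{\frac1\eta,\frac1K\Big\}.
\]
If $\gamma(1+\eta)\le1/6$, then $\sigma^2p^3\ge1-2\gamma-3\eta\gamma\ge1/2$, and \eqref{eq:new} gives $\beta_K\ge\frac1{24}\min\{1/\eta,\sqrt\gamma\}$. Otherwise, $p\le1/(1+\eta\gamma)$ gives
\[
\beta_K\ge B_K\ge\frac{\gamma}{1+\eta\gamma}\ge\frac1{6+7\eta}\ge\frac1{13}\min\Big\{\frac1\eta,\sqrt\gamma\Big\}.
\]
Together these show that $\beta_K\ge\omega/24$.

Second, we prove the lower bound in (b). Scale to $v=1$. We may assume $g_K\le\sqrt\gamma$. Fix $0<\epsilon<1/2$, define $m$ and $\lambda$ by \eqref{eq:lambda}, and take $K-b=\lceil2K\lambda\rceil$. Then $s_b=(1+o(1))2\lambda$, and eventually $b\ge m$. By \eqref{eq:prefix} and \eqref{eq:invert}, $f(O_b)\le1/2+o(1)$. For $a<m$, Proposition~\ref{pr:couple} now gives $Ks_bc_a\ge s_a/2-o(1)$, and hence
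\[
Kc_a\ge(1-o(1))\frac{s_a}{4\lambda}.
\]
Summing as in \eqref{eq:low1}, we get
\[
g_K+\epsilon\sqrt\gamma\ge(1-\epsilon^2-o(1))\Big(\lambda+\frac\gamma{8\lambda}\Big)\ge(1-\epsilon^2-o(1))\sqrt{\gamma/2}.
\]
Letting $\epsilon\to0$ gives $\liminf\alpha_K/\sqrt\gamma\ge1/\sqrt2$.

Third, we show that $\alpha_K\le1/\eta$ for $1\le\eta\le(K-\sigma)/\gamma$. Let the first stage pay $1/\eta$ under either control. Control $0$ leads to an absorbing state with reward $0$. Control $1$ leads to an absorbing state with reward $(1-1/\eta)/(K-1)$. The myopic scheme may choose $0$ and earn $1/\eta$, while the optimum is $1$. Condition (T) holds because $f(M)\le1=\eta g_i$ for $i\ge1$. Condition (F) is nontrivial only for $i=0$, where it is equivalent to $\eta\gamma\le K-\sigma$.

Fourth, we construct a $(0,\sigma)$-instance, which is then an $(\eta,\sigma)$-instance for every $\eta\ge0$. Constant rewards show that $\alpha_K\le1$. So we may assume that $\chi=\sqrt\gamma+1/K$ is smaller than a suitable absolute constant. Put
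\[
n=\lceil K\sqrt{2\gamma}\,\rceil,\qquad A=\frac{\gamma K}{2\sigma n},\qquad
\Lambda=\max\Big\{A,\ \frac{(n+1)^2}{4nK(1-n/K)^2}\Big\},
\]
\[
\bar\rho_a=\frac\gamma\sigma\Big(\frac{s_a}{n}+\frac2K\Big),\qquad
\bar g_i=\sum_{a<i}\bar\rho_a,\qquad g_i=\bar g_i+(\Lambda-2s_i)_+ ,
\]
and let $\rho_i=g_{i+1}-g_i$. Summation gives
\begin{equation}\label{eq:sums}
\bar g_i-t_i\bar g_K=At_is_i,\qquad g_K=\Lambda+A\Big(1+\frac1K\Big)+\frac{2\gamma}{\sigma}.
\end{equation}
The quantities $n/K$, $A$, $\Lambda$, and $g_K$ are all $O(\chi)$, with absolute constants. So we may assume $n\le K-2$ and $g_K\le1$, and then $g_0=0$. In the regime \eqref{eq:regime}, both $A$ and $\Lambda$ are asymptotic to $\sqrt{\gamma/8}$, so $g_K\sim\sqrt{\gamma/2}$.

The state consists of the time $k$, a date $\tau$, and a status, which is \emph{live}, \emph{won}, or \emph{dead}. The initial status is live. The date is drawn in the first transition, uniformly from $\{K-n,\dots,K-1\}$ and independently of everything else, and it then stays fixed. The status changes as follows.
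\begin{itemize}
\item From a live state at time $k$, control $1$ leads to won if $k=\tau$, and to live otherwise.
\item From a live state at time $k$, control $0$ leads to live with probability $s_k/s_{k-1}$, and to dead otherwise.
\item From a won or dead state, both controls lead to dead.
\end{itemize}
The reward at time $k$ is $\rho_{k-1}$, plus $1$ if the status is won. Take $W\equiv0$, so that $f$ is prefix-monotone. The reward does not depend on the control, so the myopic scheme may always choose $0$. Then $f(G_i)=g_i$. Always choosing $1$ earns $g_K+1$. The ratio is therefore at most $g_K$, and both upper bounds follow once we verify (F) and (T).

After $G_i$, the status at time $i+1$ is live with probability $s_i$, independently of $\tau$, and is dead otherwise. So every gain after $G_i$ equals $\rho_i$. A gain after an extension of $G_i$ of length $k$ is at most
\[
\rho_k+\frac{s_i}{n}\le\bar\rho_i+\frac2K+\frac{s_i}n=\frac{\bar\rho_i}{\gamma}\le\frac{\rho_i}{\gamma}.
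\]
This proves (F).

For (T), fix $1\le i<K$ and a string $M$ of $K$ policies. Let $w_i=\Pr[\tau\le i]$, and let $y$ be the probability that $M$ wins and $\tau>i$. Then $f(M)\le g_K+w_i+y$. Each live state at time $i+1$ has probability $s_i/n$ under $G_i$, and probability at most $1/n$ under $M_{1:i}$. Hence $f((G_i,M_{i+1:K}))\ge g_K+s_iy$. So (T) with $\eta=0$ follows from
\begin{equation}\label{eq:need}
g_K-g_i\ge s_i(g_K+w_i).
\end{equation}
If $2s_i\le\Lambda$, the left side is at least $2s_i$, and \eqref{eq:need} holds. Otherwise $g_i=\bar g_i$, and \eqref{eq:sums} gives
\[
g_K-g_i-s_ig_K=t_i(\Lambda-As_i)\ge t_i^2\Lambda .
\]
This proves \eqref{eq:need} when $w_i=0$. When $w_i>0$, we have $t_i\ge1-n/K$, and so
\[
s_iw_i=\frac{(K-i)\big(n+1-(K-i)\big)}{nK}\le\frac{(n+1)^2}{4nK}\le t_i^2\Lambda .
\]
Thus \eqref{eq:need} holds in all cases. \hfill$\blacksquare$

\end{document}
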